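\documentclass{article}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Nonstochastic Control from Rich Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of an unknown linear system that is seen only through an unknown nonlinear sensor, when both the disturbances and the observations are adversarial. The learner is told the value of a quadratic cost after each round. It also holds a class $\F$ of decoders, one of which extracts a noisy and possibly partial linear measurement of the state. We give an algorithm with regret $\tilde O(\sqrt{T\log|\F|})$ against stabilizing linear controllers that are handed the right decoder, and we show that this rate is optimal. The algorithm runs on a single trajectory and needs neither a stable system nor a stabilizing controller.
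\end{abstract}

\section{Introduction}
Online control can cope with adversarial disturbances, provided that the controller measures the state or a linear function of it. A controller fitted with a camera has no such measurement. It must learn to read its sensor while it acts, and its actions change what the sensor shows. This paper shows how to do so {\bf when neither the disturbances nor the observations follow a statistical model}.

We consider the system
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad f_\star(y_t)\approx Cx_t+v_t .
\end{equation}
The state $x_t$ is hidden, and $w_t,v_t$ are adversarial. The learner sees an observation $y_t$, chooses an input $u_t$, and is then told the cost $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. Of the decoder $f_\star$ it knows only that it lies in a class $\F$. We want guarantees that scale with $\log|\F|$ and do not depend on the observation space.

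The case $C=I$, $v_t=0$ is the RichLQR problem of Mhammedi et al.~\cite{richlqr}. They learn an $\varepsilon$-optimal policy from $O(\log|\F|/\varepsilon^6)$ independent trajectories, assuming that $A$ is stable, that $w_t$ is i.i.d.\ Gaussian, and that $y_t$ is drawn from a fixed law given $x_t$. They leave open whether Gaussianity and stability can be removed, and whether one can obtain regret bounds or learn from a single trajectory. We address all of these within the following harder problem.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{{\bf Nonstochastic Control from Rich Observations:} The matrices $A,B,C,Q$ and the decoder $f_\star$ are unknown, the disturbances and observations are adversarial, and the system is never reset. Compete with the best stabilizing linear controller, chosen in hindsight, that has direct access to $Cx_t+v_t$.}}
\smallskip

We determine the optimal dependence of the regret on $T$ and $|\F|$.

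\begin{theorem}[Informal Statement]
For every controllable system with $f_\star(y_t)=Cx_t+v_t$, one can guarantee
\[\regret=\tilde O\big(\sqrt{T\log|\F|}\big).\]
The leading factor is polynomial in the system parameters if $A$ is stable, and exponential in a polynomial of the dimension and the controllability index otherwise. Up to logarithmic factors, no algorithm has a better rate, even on a known scalar system.
\end{theorem}

For unstable systems some exponential cost is unavoidable, even if the state is observed \cite{chen}. Our guarantee is statistical: the algorithm enumerates a large set of experts, whereas that of \cite{richlqr} needs only a regression oracle.

\subsection{Technical Outline}
Algorithms for nonstochastic control reconstruct the disturbances from the measurements and then simulate other controllers. Here that would require knowing $f_\star$. The other standard approach perturbs the inputs and correlates the perturbation with later costs. It fails too, because a wrong decoder can react to the perturbation, change the later inputs, and bias the estimate.

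We therefore learn only during rare {\it probes}, in which the observations are ignored. A probe hands the system to a {\it blind stabilizer}, a feedback law that reads nothing but costs, and reads them $k$ rounds late, where $k$ is the controllability index. Random inputs added in the last $k$ rounds of the probe then act in open loop. One cost value yields a nearly unbiased gradient of the optimal cost-to-go at the moment when the probe began. We show that a blind stabilizer can be built from scratch for every controllable system.

The gradients train experts, each a decoder followed by a linear filter. Since the cost-to-go is strongly convex in the input, about $\sqrt T$ probes suffice, and errors in the model enter only through their squares.

One difficulty remains. Between probes, bad advice may make the state escape, and the blind stabilizer must then recover it at a high price. The usual regret bound does not limit the number of escapes, since large errors can be offset by rounds in which the learner beats the benchmark. We give each expert a second weight, which is active only when the learner is far from that expert. This bounds the number of escapes by $\tilde O(\sqrt{T\log|\F|})$.

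\subsection{Related Work}
\paragraph{Control from rich observations:} The closest work is \cite{richlqr}, discussed above. Dean and Recht \cite{dean} learn a perception map nonparametrically from supervised data. Tian et al.~\cite{tian} learn latent states by predicting costs, with linear observations and Gaussian noise. All of these works are stochastic. We know of no earlier regret bound for an unknown nonlinear sensor under adversarial disturbances.

\paragraph{Nonstochastic control:} Regret bounds under adversarial disturbances were given for known systems in \cite{agarwal}, for unknown systems in \cite{hks}, and for partially observed systems in \cite{ssh}, whose benchmark class we adopt. Simchowitz \cite{simchowitz} obtains $\tilde O(\sqrt T)$ regret for strongly convex costs, and we borrow his idea of absorbing model error in a negative regret term. Bandit feedback is treated in \cite{gradu,cassel,suggala}. These works observe the state or a linear output, and they allow more general costs than we do. Our regret decomposition is that of Foster and Simchowitz \cite{foster}. Steering towards the counterfactual trajectory of a benchmark, as our best expert does, is developed in general by Xu \cite{xu} for known, observed systems.

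\paragraph{System identification:} Hazan, Kakade and Singh \cite{hks} identify a system under oblivious disturbances by correlating states with random inputs, and recover $A$ from a shifted controllability matrix. We apply both steps with scalar costs in place of states. Our warm-up uses geometrically growing inputs, as in Chen and Hazan \cite{chen}.

\paragraph{Online learning:} We use one-point gradient estimates \cite{flaxman}, label-efficient sampling \cite{label}, and multiplicative updates of Prod type \cite{prod,gaillard}. The lower bound adapts Shamir's argument for bandit optimization of quadratics \cite{shamir}.

\section{Problem Definition}\label{s:setup}
The state $x_t\in\reals^{d_x}$ evolves as in (\ref{e:sys}). In round $t$ the learner sees $y_t$, which lies in an arbitrary set $\mathcal Y$. It picks $u_t\in\reals^{d_u}$, pays $c_t$, and is told $c_t+\nu_t$, where $\nu_t$ is noise. It holds a finite class $\F$ of maps $\mathcal Y\to\reals^{d_o}$. We write $d=\max(d_x,d_u,d_o)$. Norms are Euclidean or spectral unless marked otherwise, and $\|z\|_M^2=z^\top Mz$.

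\begin{assumption}\label{a:noise}
The initial state $x_1$ and all $w_t,v_t,\nu_t$ are fixed before the interaction and have norm at most $1$.
\end{assumption}

\begin{assumption}\label{a:sensor}
For some $f_\star\in\F$, the decoding errors $\xi_t=f_\star(y_t)-Cx_t-v_t$ satisfy $\|\xi_t\|\le1$. Subject to this, $y_t$ may depend arbitrarily on the past of the interaction and on the sequences in Assumption~\ref{a:noise}.
\end{assumption}

We put $\Xi=\sum_{t\le T}\|\xi_t\|$, so that $\Xi=0$ is the realizable case. The matrix $C$ need not be injective, so the state need not be decodable. The signal $v_t$ may be measurement noise, and may also carry forecasts of later disturbances.

Let $G_j=[A^{j-1}B,\dots,AB,B]$, the matrix that maps $j$ consecutive inputs to their effect on the state. Let $P$ be the positive definite solution of the Riccati equation
\[P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA.\]

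\begin{assumption}\label{a:sys}
The learner knows $R$, the dimensions, and numbers $k\ge1$, $\kappa\ge2$ such that
\[I\preceq Q,R\preceq\kappa I,\qquad \|A\|,\|B\|,\|C\|,\|P\|\le\kappa,\qquad G_kG_k^\top\succeq\kappa^{-2}I.\]
\end{assumption}

\begin{definition}[Benchmark Class]
A linear controller $\pi$ has an internal state $s_t^\pi$ of any finite dimension, with $s_1^\pi=0$. Run on the same $x_1,w,v$, it reads $o_t^\pi=Cx_t^\pi+v_t$ and sets
\[u_t^\pi=C_\pi s_t^\pi+D_\pi o_t^\pi,\qquad s^\pi_{t+1}=A_\pi s_t^\pi+B_\pi o_t^\pi .\]
It belongs to $\Pi$ if $\|B_\pi\|,\|C_\pi\|,\|D_\pi\|\le\kappa$ and $\|\mathbf A_\pi^i\|\le\kappa(1-1/\kappa)^i$ for all $i\ge0$, where
\[\mathbf A_\pi=\begin{pmatrix}A+BD_\pi C&BC_\pi\\ B_\pi C&A_\pi\end{pmatrix}.\]
\end{definition}

Every internally stabilizing linear controller lies in $\Pi$ for some $\kappa$. This includes the usual LQR, LQG and $H_\infty$ designs.

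\paragraph{Objective} With $c_t^\pi$ the cost of $\pi$ along its own trajectory, we wish to bound
\[\regret=\sup_{\pi\in\Pi}\ \sum_{t=1}^T(c_t-c_t^\pi).\]

Other bounds on the signals reduce to Assumption~\ref{a:noise} by scaling. Gaussian noise can be drawn in advance and is bounded with high probability, so RichLQR is a special case. So is the tracking of an unknown bounded reference trajectory, since subtracting the reference from the state changes only $x_1$, $w$ and $v$.

\paragraph{Normalization} Replace $x$ by $Q^{1/2}x$ and divide all signals by $\sqrt\kappa$. This changes $\kappa$ and the scale of the costs by factors polynomial in $\kappa$, and the learner need not know $Q$ to do it. From now on $Q=I$. After round $t$ the learner can compute the {\it score}
\[r_t=c_t+\nu_t-u_t^\top Ru_t=\|x_t\|^2+\nu_t,\]
which does not depend on $u_t$. An orthogonal change of the state basis affects neither the scores nor the assumptions. We set $w_t=v_t=0$ and $\nu_t=0$ for $t>T$.

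\section{Preliminaries}
We introduce three objects that the algorithm and its analysis rely on.

\subsection{Advantages}
Define
\[\Sigma=R+B^\top PB\succeq I,\qquad K=\Sigma^{-1}B^\top PA,\qquad A_c=A-BK,\qquad Z_i=A_c^{i-1}B.\]
The Riccati equation gives
\begin{equation}\label{e:ric}
A_c^\top PA=P-I,\qquad A_c^\top PB=K^\top R,\qquad A_c^\top PA_c\preceq P-I\preceq(1-1/\kappa)P .
\end{equation}
In particular $\|A_c^i\|\le\sqrt\kappa\,e^{-i/(2\kappa)}$. The future disturbances enter through
\[\lambda_t=\sum_{s\ge t}(A_c^\top)^{s-t}Pw_s,\qquad q_t=\Sigma^{-1}B^\top\lambda_t .\]
For a trajectory $(x_t,u_t)$ driven by $w$, let $a_t=u_t+Kx_t+q_t$, and let $a_t^\pi$ be this quantity for $\pi$. The first part of the next lemma is a form of the decomposition in \cite{foster}.

\begin{lemma}\label{l:adv}
For every trajectory driven by $w$ from $x_1$, every $\pi$, and all $t,H\ge1$,
\begin{align}
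\sum_{t=1}^T(c_t-c_t^\pi)&\le\sum_{t=1}^T\big(\|a_t\|_\Sigma^2-\|a_t^\pi\|_\Sigma^2\big)+\|x^\pi_{T+1}\|_P^2,\label{e:reg}\\
\Sigma a_t&=Ru_t+\sum_{i=1}^HZ_i^\top(x_{t+i}-K^\top Ru_{t+i})+Z_{H+1}^\top(Px_{t+H+1}+A_c^\top\lambda_{t+H+1}).\label{e:costate}
\end{align}
\end{lemma}
\begin{proof}
Let $\Phi_t(x)=\|x\|_P^2+2x^\top A_c^\top\lambda_t$ and $m=Ax_t+Bu_t=A_cx_t+B(u_t+Kx_t)$. Write $\equiv$ for equality up to terms that depend only on $w$. Since $\lambda_t=Pw_t+A_c^\top\lambda_{t+1}$,
\begin{align*}
c_t+\Phi_{t+1}(x_{t+1})&\equiv c_t+\|m\|_P^2+2m^\top\lambda_t\\
&=\|x_t\|_P^2+\|u_t+Kx_t\|_\Sigma^2+2x_t^\top A_c^\top\lambda_t+2(u_t+Kx_t)^\top\Sigma q_t\equiv\Phi_t(x_t)+\|a_t\|_\Sigma^2 .
\end{align*}
Sum over $t$, subtract the same identity for $\pi$, and use $\lambda_{T+1}=0$. This gives (\ref{e:reg}).

Next let $h_t=Px_t+A_c^\top\lambda_t$, so that $h_{t+1}=Pm+\lambda_t$. Then $\Sigma a_t=Ru_t+B^\top h_{t+1}$, and (\ref{e:ric}) gives $h_t=x_t-K^\top Ru_t+A_c^\top h_{t+1}$. Unrolling this recursion $H$ times gives (\ref{e:costate}).
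\end{proof}

\subsection{Blind Stabilizers}
\begin{definition}[Blind Stabilizer]
Let $\Gamma\ge\max(\kappa,\max_{i\le k}\|A^i\|)$. A $\Gamma$-stabilizer is a deterministic rule that can be launched in any round $t$. It plays $0$ for $k$ rounds, and afterwards chooses $u_{t+i}$ as a function of $r_t,\dots,r_{t+i-k}$. For every $x_t$ and all admissible $w,\nu$, it must ensure
\[\|x_{t+i}\|+\|u_{t+i}\|\le\Gamma\big(e^{-i/\Gamma}\|x_t\|+1\big)\qquad\text{for all }i\ge0.\]
\end{definition}

Call the system {\it stable} if $\|A^i\|\le\kappa(1-1/\kappa)^i$ for all $i$. In that case always playing $0$ is a $\kappa^2$-stabilizer. Section~\ref{s:stab} treats the general case.

Below, $\poly$ without arguments denotes a quantity bounded by a fixed polynomial in $d,k,\kappa,\Gamma$ and $\log(T/\delta)$, where $T\ge2$ and $\delta\le1/2$ is the failure probability. Its value may change from line to line. The learner can compute every such bound.

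\subsection{Experts}
Let $H=\lceil2\kappa\log T\rceil$. Fix $L=\poly(\kappa)\ge1$ that bounds, for all $t$ and all $\pi\in\Pi$,
\[\|K\|,\ \|\Sigma\|,\ \sum_{i\ge0}\|A_c^i\|,\ \sum_{i\ge1}\|Z_i\|,\ \|\lambda_t\|,\ \|q_t\|,\ \|x_t^\pi\|,\ \|s_t^\pi\|,\ \|u_t^\pi\|,\ \|\Sigma a_t^\pi\|,\]
as well as the norms of the matrices in (\ref{e:filter}) below. Such an $L$ exists because the powers of $A_c$ and $\mathbf A_\pi$ decay geometrically.

\begin{definition}
An expert $e$ consists of a decoder $f\in\F$ and matrices $M_0,\dots,M_H,M_1',\dots,M_H'$ whose entries are multiples of $1/T$ in $[-L,L]$. Its advice $u_t^e$ is the projection of
\[\sum_{i=0}^HM_if(y_{t-i})+\sum_{i=1}^HM_i'u_{t-i}\]
onto the ball of radius $U$. Terms with a nonpositive time index are omitted.
\end{definition}

The number $N$ of experts satisfies $\log N\le\log|\F|+\poly$. The radius $U$ and three related constants, all $\poly$, are
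\[\beta=L(H+1)+1,\quad D=L(1+\beta)+1,\quad \rho=1+L(2\Gamma+L+D+\beta+2),\quad U=L(\rho+L+2).\]

\section{The Algorithm}
The algorithm first obtains a blind stabilizer and a model $(\hat A,\hat B)$, using costs alone. It then follows a weighted vote of the experts, which it interrupts for probes and recoveries. A {\it recovery} launches the stabilizer and runs it for $\tau$ rounds. The numbers $\tau=\poly$ and $V=\poly$ are fixed in Lemmas~\ref{l:bounded} and~\ref{l:probe}.

A probe uses the matrices
\[W_i=(I;\,-KZ_1;\,\dots;\,-KZ_{i-1})\quad(i<k),\qquad W_i=G_k^\dagger Z_i\quad(i\ge k),\]
where semicolons denote vertical stacking. Since $Z_{l+1}=AZ_l-BKZ_l$ and $G_kG_k^\dagger=I$, they satisfy
\begin{equation}\label{e:W}
G_{\min(i,k)}W_i=Z_i .
\end{equation}
A hat on $P,\Sigma,K,G_i,Z_i$ or $W_i$ means that it is computed from $(\hat A,\hat B)$.

\begin{algorithm}[ht!]
\caption{Control from rich observations.}\label{alg:main}
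\begin{algorithmic}
\STATE \textbf{Parameters:} probe rate $p=\sqrt{\log(2N)/T}$, step size $\theta=1/(8V^2)$.
\STATE \textbf{\underline{Phase 0:} Stabilization.} Unless the system is known to be stable, run the warm-up of Theorem~\ref{t:stab}.
\STATE \textbf{\underline{Phase 1:} Identification.} Run Algorithm~\ref{alg:id} to obtain $\hat A,\hat B$.
\STATE \textbf{\underline{Phase 2:} Control.} Set $\alpha_e=\tilde\alpha_e=1$ for every expert $e$. Run a recovery.
\FOR{each round $t$ that is not part of a probe or recovery already under way (a {\it decision round})}
\STATE Observe $y_t$ and let $\hat u_t$ minimize $\ \sum_e\big[\alpha_e\|u-u_t^e\|^2+\tilde\alpha_e(\|u-u_t^e\|-D)_+^2\big]$ over $u$.
\STATE Set $z_t^e=\hat u_t-u_t^e$ and $\tilde z_t^e=(1-D/\|z_t^e\|)_+\,z_t^e$, with $\tilde z_t^e=0$ if $z_t^e=0$.
\STATE Toss a coin that shows heads with probability $p$.
\IF{heads}
\STATE Run Algorithm~\ref{alg:probe}, starting in round $t$, to obtain $\hat g_t$.
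\STATE If $r_t\le\rho^2$, set $\alpha_e\leftarrow\alpha_e(1+\theta\ip{\hat g_t}{z_t^e})$ and $\tilde\alpha_e\leftarrow\tilde\alpha_e(1+\theta\ip{\hat g_t}{\tilde z_t^e})$ for all $e$.
\STATE Run a recovery.
\ELSE
\STATE Play $u_t=\hat u_t$. If $r_t>\rho^2$, run a recovery.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht!]
\caption{A probe starting in round $t$.}\label{alg:probe}
\begin{algorithmic}
\STATE Draw $i$ uniformly from $\{1,\dots,H\}$. Let $j=\min(i,k)$ and draw $\eta$ uniformly from $\{\pm1\}^{jd_u}$.
\STATE Launch the stabilizer and play its inputs $\bar u_t,\dots,\bar u_{t+i}$, adding the $j$ blocks of $\eta$ to them in rounds $t+i-j,\dots,t+i-1$.
\STATE Return the following vector, or $0$ if it is undefined or has norm above $V$:
\[\hat g_t=\hat\Sigma\hat u_t+H\Big(\tfrac12\,r_{t+i}\,\hat W_i^\top\eta-\hat Z_i^\top\hat K^\top R\,\bar u_{t+i}\Big).\]
\end{algorithmic}
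\end{algorithm}

The analysis needs $p\le1$ and needs $T$ to exceed a threshold of size $\poly$. If either condition fails, the algorithm simply runs the stabilizer from the end of Phase 0 onwards. It then pays $\poly\cdot T\le\poly\cdot\sqrt{T\log(2N)}$, which is within the bound below.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:noise}, \ref{a:sensor} and \ref{a:sys}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[\regret\le\poly\big(d,k,\kappa,\Gamma,\log(T/\delta)\big)\cdot\Big(\sqrt{T\log(2|\F|)}+\Xi\Big).\]
Here $\Gamma=\kappa^2$ if the system is known to be stable, and $\Gamma=\kappa^{\poly(d,k)}$ in general.
\end{theorem}

The costs are always bounded (Lemma~\ref{l:bounded}), so $\delta=1/T$ gives the same bound in expectation. Theorem~\ref{t:lower} is the matching lower bound.

\section{Regret Analysis}
We distinguish the following kinds of rounds.
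\begin{enumerate}
\item A decision round $t\le T$ is {\it calm} if $r_t\le\rho^2$, and is an {\it escape} otherwise. Let $S$ be the set of calm rounds. A calm round has $\|x_t\|\le\rho+1$, and an escape has $\|x_t\|>\rho-1$.
\item A calm round in which the coin shows tails is {\it ordinary}. In such a round $u_t=\hat u_t$.
\end{enumerate}
Whether a round is calm is determined before its coin is tossed, although the learner finds out only afterwards. For $t\in S$, let
\[g_t=\Sigma(\hat u_t+Kx_t+q_t),\]
and let $\bar g_t$ be the mean of the vector that a probe started in round $t$ would return, given the history up to and including $y_t$. In the analysis, a probe that is under way in round $T$ is allowed to finish.

For $\pi\in\Pi$, define the {\it tracking input} $u_t^\circ=u_t^\pi-K(x_t-x_t^\pi)$. It satisfies
\begin{equation}\label{e:track}
u_t^\circ+Kx_t+q_t=a_t^\pi,\qquad x_{t+1}-x_{t+1}^\pi=A_c(x_t-x_t^\pi)+B(u_t-u_t^\circ).
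\end{equation}

We will use one known result on the Riccati equation.

\begin{theorem}[Riccati Perturbation; \cite{mania,naive}]\label{t:ric}
Under Assumption~\ref{a:sys} there is $L'=\poly(\kappa)$ with the following property. If $\|\hat A-A\|,\|\hat B-B\|\le\varepsilon\le1/L'$, then $(\hat A,\hat B)$ is stabilizable and $\|\hat P-P\|,\|\hat K-K\|\le L'\varepsilon$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We work on three events. The first is the conclusion of Theorem~\ref{t:id}, and the second is that of Lemma~\ref{l:agg}. The third is that there are at most $2pT+\log(4/\delta)$ probes, which by a Chernoff bound fails with probability at most $\delta/4$. All three hold with probability at least $1-\delta$.

Fix $\pi\in\Pi$ and let $e$ be the expert given by Lemma~\ref{l:filter}. Abbreviate $z_t=z_t^e$, $\tilde z_t=\tilde z_t^e$ and $b_t=u_t^e-u_t^\circ$. For $t\in S$, identity (\ref{e:track}) and Lemmas~\ref{l:filter} and~\ref{l:probe} give
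\begin{equation}\label{e:g}
g_t=\Sigma(a_t^\pi+b_t+z_t),\qquad\|b_t\|\le\beta_t\le\beta,\qquad\|\bar g_t-g_t\|\le\varepsilon_g\le1,
\end{equation}
where $\varepsilon_g=\poly\cdot T^{-1/4}$. Let $\Lambda=\poly\cdot\sqrt{T\log(2N)}$ be as in Lemma~\ref{l:agg}.

\medskip\noindent{\it Escapes are rare.} By (\ref{e:g}), $\|\bar g_t-\Sigma z_t\|\le L+L\beta+1=D$. Since $\tilde z_t$ is a nonnegative multiple of $z_t$ and $\Sigma\succeq I$,
\[\ip{\bar g_t}{\tilde z_t}\ge(\|z_t\|-D)\,\|\tilde z_t\|=\|\tilde z_t\|^2 .\]
Lemma~\ref{l:agg} therefore gives $\sum_{t\in S}\|\tilde z_t\|^2\le4\Lambda/3$.

Let $t$ be an escape, and let $t_0\le t$ be the first round after the most recent recovery. The rounds $t_0,\dots,t-1$ are ordinary, and $\|x_{t_0}\|\le2\Gamma$ by Lemma~\ref{l:bounded}. Suppose that $\|\tilde z_s\|<1$ in all of these rounds. Then $\|u_s-u_s^\circ\|\le D+1+\beta$ in each, and unrolling (\ref{e:track}) gives
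\[\|x_t\|\le L+L(2\Gamma+L)+L(D+1+\beta)=\rho-1,\]
a contradiction. So one of these rounds has $\|\tilde z_s\|\ge1$. Every escape is followed by a recovery, so the intervals $[t_0,t)$ of different escapes are disjoint. Hence there are at most $4\Lambda/3$ escapes.

Phases 0 and 1 last $\poly\cdot\sqrt T$ rounds. A probe or an escape occupies at most $H+1+\tau$ rounds, including its recovery. Thus all but $\poly\cdot\sqrt{T\log(2N)}$ rounds are ordinary.

\medskip\noindent{\it Calm rounds have small regret.} For $t\in S$, let $\ell_t=\|a_t^\pi+b_t+z_t\|_\Sigma^2-\|a_t^\pi\|_\Sigma^2$. By (\ref{e:g}) and the inequality $2\varepsilon_g\|z_t\|\le2\varepsilon_g^2+\frac12\|z_t\|^2$,
\begin{align*}
\ell_t&=2\ip{g_t}{z_t}-\|z_t\|_\Sigma^2+2\ip{\Sigma a_t^\pi}{b_t}+\|b_t\|_\Sigma^2\\
&\le2\ip{\bar g_t}{z_t}-\tfrac12\|z_t\|^2+2\varepsilon_g^2+L(2+\beta)\beta_t .
\end{align*}
Lemmas~\ref{l:agg} and~\ref{l:filter} now give
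\[\sum_{t\in S}\ell_t\le2\Lambda+2T\varepsilon_g^2+L(2+\beta)\big(L(H+1)\Xi+\sqrt T\big)\le\poly\cdot\big(\sqrt{T\log(2N)}+\Xi\big).\]
In an ordinary round, $\ell_t$ equals the summand $\|a_t\|_\Sigma^2-\|a_t^\pi\|_\Sigma^2$ of (\ref{e:reg}). In every other round, that summand and $\ell_t$ (where defined) are at most $\poly$ in absolute value, by Lemma~\ref{l:bounded}. The theorem follows from (\ref{e:reg}) and $\log N\le\log|\F|+\poly$.
\end{proof}

It remains to prove the four lemmas. The first shows that the state is bounded however poor the advice is.

\begin{lemma}[Boundedness]\label{l:bounded}
There are $\tau,X=\poly$ such that, for all outcomes of the coins, every recovery ends with $\|x\|\le2\Gamma$, and $\|x_t\|,\|u_t\|\le X$ in every round. Moreover $\|\hat u_t\|\le U$.
\end{lemma}
\begin{proof}
The optimality condition for $\hat u_t$ is
\begin{equation}\label{e:foc}
\sum_e(\alpha_ez_t^e+\tilde\alpha_e\tilde z_t^e)=0 .
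\end{equation}
While the weights are positive, this makes $\hat u_t$ a convex combination of the advice, so $\|\hat u_t\|\le U$ and $\|\tilde z_t^e\|\le\|z_t^e\|\le2U$. We will take $V\ge U$. Each update factor then lies in $[3/4,5/4]$, so the weights stay positive.

Suppose that all recoveries so far have ended with $\|x\|\le2\Gamma$. We check that until the next recovery is launched, all states and inputs are bounded by some $X_0=\poly$ that does not depend on $\tau$ or $V$.
\begin{itemize}
\item In Phase 0 they are at most $\Gamma$, by Theorem~\ref{t:stab}.
\item An experiment in Phase 1 starts from $\|x\|\le2\Gamma$ and plays $k+2$ inputs of norm at most $2$. Also $\|A^i\|\le\kappa^2\Gamma$ for $i\le k+2$.
\item A decision round follows a recovery or an ordinary round, so $\|x_t\|\le\max(2\Gamma,\kappa(\rho+1+U)+1)$. After an escape with no probe, one input of norm at most $U$ is played.
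\item A probe follows the unperturbed trajectory of the stabilizer, plus $\eta$ and its open-loop response, as shown in the proof of Lemma~\ref{l:probe}. That response has norm at most $k\kappa\Gamma\sqrt{kd}$. One more step of the dynamics precedes the recovery.
\end{itemize}
With $\tau=\lceil\Gamma\log X_0\rceil$, the next recovery also ends with $\|x\|\le2\Gamma$. Take $X=\Gamma(X_0+1)$.
\end{proof}

The tracking input refers to a trajectory that the learner never visits. Nevertheless, it is close to a short linear filter of the learner's own decoded observations and inputs.

\begin{lemma}[A Good Expert]\label{l:filter}
For every $\pi\in\Pi$ there is an expert $e$ such that, for all $t\in S$,
\[\|u_t^e-u_t^\circ\|\le\beta_t:=L\sum_{i=0}^H\|\xi_{t-i}\|+T^{-1/2}\le\beta .\]
\end{lemma}
\begin{proof}
Let $o_t=Cx_t+v_t$, $\zeta_t=(x_t^\pi-x_t;\,s_t^\pi)$ and $F=[D_\pi C+K,\ C_\pi]$. Substituting $o_t^\pi=o_t+C(x_t^\pi-x_t)$ in the definition of $\pi$ gives $\zeta_1=0$ and
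\[\zeta_{t+1}=\mathbf A_\pi\zeta_t+(BD_\pi;B_\pi)\,o_t-(B;0)\,u_t,\qquad u_t^\circ=D_\pi o_t+F\zeta_t .\]
Hence $u_t^\circ=\sum_{i=0}^HM_io_{t-i}+\sum_{i=1}^HM_i'u_{t-i}+F\mathbf A_\pi^H\zeta_{t-H}$, where
\begin{equation}\label{e:filter}
M_0=D_\pi,\qquad M_i=F\mathbf A_\pi^{i-1}(BD_\pi;B_\pi),\qquad M_i'=-F\mathbf A_\pi^{i-1}(B;0).
\end{equation}
Let $e$ consist of $f_\star$ and these matrices, with entries rounded towards zero to multiples of $1/T$. Replacing $o_{t-i}$ by $f_\star(y_{t-i})$ costs at most $L\sum_i\|\xi_{t-i}\|$. By Lemma~\ref{l:bounded} and $\|\mathbf A_\pi^H\|\le\kappa/T$, the rounding and the last term cost $\poly/T$. This is at most $T^{-1/2}$ because $T$ exceeds its threshold. Finally, in a calm round $\|u_t^\circ\|\le L+L(\rho+1+L)=U$, so the projection does not increase the error.
\end{proof}

The next lemma is where the delay of the stabilizer is used.

\begin{lemma}[Probes]\label{l:probe}
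There are $V=\poly$ with $V\ge U$ and $\varepsilon_g=\poly\cdot T^{-1/4}\le1$ such that, on the event of Theorem~\ref{t:id}, $\|\bar g_t-g_t\|\le\varepsilon_g$ for all $t\in S$.
\end{lemma}
\begin{proof}
Work in the basis of Theorem~\ref{t:id}, in which $\|\hat A-A\|,\|\hat B-B\|\le\varepsilon=\poly\cdot T^{-1/4}$. As $T$ exceeds its threshold, $\varepsilon$ is below any of the bounds $1/\poly$ needed in this proof. We first claim that, for $i\le H$,
\begin{equation}\label{e:pert}
\|\hat\Sigma-\Sigma\|,\ \|\hat K-K\|,\ \|\hat Z_i-Z_i\|,\ \|\hat W_i-W_i\|\le\poly\cdot\varepsilon .
\end{equation}
The first two bounds follow from Theorem~\ref{t:ric}. For the others, suppose that $\|M^i\|\le c$ for all $i\le n$ and that $\|\hat M-M\|\le\varepsilon'\le1/(2nc)$. The identity $\hat M^i-M^i=\sum_{l<i}M^l(\hat M-M)\hat M^{i-1-l}$ shows by induction that $\|\hat M^i\|\le2c$ and $\|\hat M^i-M^i\|\le2nc^2\varepsilon'$ for $i\le n$. Applied to $A_c$ with $n=H$, this controls $\hat Z_i$. Applied to $A$ with $n=k$, it controls $\hat G_k$, and hence $\hat G_k^\dagger=\hat G_k^\top(\hat G_k\hat G_k^\top)^{-1}$, because $G_kG_k^\top\succeq\kappa^{-2}I$. This proves (\ref{e:pert}). By Lemma~\ref{l:bounded}, the vector displayed in Algorithm~\ref{alg:probe} then has norm at most $\poly$. Let $V\ge U$ be such a bound, so that the vector is never replaced by $0$.

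Now condition on the history up to $y_t$. Let $(\bar x_s,\bar u_s)_{s\ge t}$ be the trajectory of the stabilizer launched from $x_t$ with no perturbation. It is deterministic, because $w$ and $\nu$ are fixed and the stabilizer ignores the observations.

The stabilizer's inputs up to round $t+i$ depend only on scores up to round $t+i-k$. The first score that $\eta$ affects is that of round $t+i-j+1>t+i-k$. So during the probe the stabilizer does propose $\bar u_t,\dots,\bar u_{t+i}$, and
\[r_{t+i}=\|\bar x_{t+i}+G_j\eta\|^2+\nu_{t+i}.\]
Since $\eta$ is symmetric with identity covariance, $\E[r_{t+i}\,\eta\mid i]=2G_j^\top\bar x_{t+i}$. Averaging over $i$,
\[\bar g_t=\hat\Sigma\hat u_t+\sum_{i=1}^H\Big((G_{\min(i,k)}\hat W_i)^\top\bar x_{t+i}-\hat Z_i^\top\hat K^\top R\,\bar u_{t+i}\Big).\]
By (\ref{e:W}) and (\ref{e:pert}), this is within $\poly\cdot\varepsilon$ of $\Sigma\hat u_t+\sum_{i\le H}Z_i^\top(\bar x_{t+i}-K^\top R\bar u_{t+i})$. Apply (\ref{e:costate}) to the trajectory that continues as $(\bar x,\bar u)$, recalling that $\bar u_t=0$. The last sum equals $\Sigma(Kx_t+q_t)$ up to an error of $\poly\cdot\|Z_{H+1}\|\le\poly/T$.
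\end{proof}

Finally, the two weights of an expert yield the two inequalities used in the main proof.

\begin{lemma}[Aggregation]\label{l:agg}
Let $\Lambda=\log(16N^2/\delta)/(p\theta)$. With probability at least $1-\delta/4$, for every expert $e$ and for both choices $\psi=z^e$ and $\psi=\tilde z^e$,
\[\sum_{t\in S}\ip{\bar g_t}{\psi_t}\le\Lambda+\frac14\sum_{t\in S}\|\psi_t\|^2 .\]
\end{lemma}
\begin{proof}
By (\ref{e:foc}), an update preserves the sum of all the weights. Each weight is therefore at most $2N$.

Fix one weight $\alpha$ and its direction $\psi$. In a calm round, $\alpha$ is multiplied by $1+Y_t$, where $Y_t=\theta\ip{\hat g_t}{\psi_t}$ on heads and $Y_t=0$ on tails. As $|Y_t|\le1/4$, we have $(1+Y_t)^{-1}\le1-Y_t+2Y_t^2$. Given the history up to $y_t$, and using $2\theta V^2=1/4$,
\[\E\big[(1+Y_t)^{-1}\big]\le1-p\theta\ip{\bar g_t}{\psi_t}+2p\theta^2V^2\|\psi_t\|^2\le\exp\Big(-p\theta\big(\ip{\bar g_t}{\psi_t}-\tfrac14\|\psi_t\|^2\big)\Big).\]
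Every probe ends before the next decision round. So, with the sum running over the calm rounds so far,
\[\alpha^{-1}\exp\Big(p\theta\sum_t\big(\ip{\bar g_t}{\psi_t}-\tfrac14\|\psi_t\|^2\big)\Big)\]
is a nonnegative supermartingale along the decision rounds, and it starts at $1$. By Markov's inequality its final value exceeds $8N/\delta$ with probability at most $\delta/(8N)$. Use $\alpha\le2N$ and take a union bound over the $2N$ weights.
\end{proof}

\section{System Identification via Costs}
Scores reveal the Gram matrix of $G=G_{k+1}$, and this matrix determines $(A,B)$ up to an orthogonal change of basis. Let $n_0=(k+1)d_u$, let $\mathbf e_i$ denote the standard basis vectors, and put
\[\Omega=\{\mathbf e_i+\mathbf e_j:1\le i\le j\le n_0\}\subset\reals^{n_0}.\]
We read each $\omega\in\Omega$ as a sequence of $k+1$ inputs.

\begin{algorithm}[ht!]
\caption{Identification from scores.}\label{alg:id}
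\begin{algorithmic}
\FOR{each $\omega\in\Omega$, repeated $\lceil\sqrt T\rceil$ times}
\STATE Run a recovery. Draw $\sigma\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$.
\STATE Play $\sigma\omega$ over $k+1$ rounds. Then play $0$ for one round and record its score $r$.
\ENDFOR
\STATE Estimate $\|G\omega\|^2$ by the average of $(4\sigma^2-2)r$ over the experiments for $\omega$.
\STATE Return the pair $(\hat A,\hat B)$ of Lemma~\ref{l:real}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Identification]\label{t:id}
Algorithm~\ref{alg:id} takes $\poly\cdot\sqrt T$ rounds. With probability at least $1-\delta/2$, after an orthogonal change of the state basis, $\|\hat A-A\|,\|\hat B-B\|\le\poly\cdot T^{-1/4}$.
\end{theorem}
\begin{proof}
In an experiment, $r=\|h+\sigma G\omega\|^2+\nu$. Here $h$ is the state that zero inputs would have produced. By Assumption~\ref{a:noise}, both $h$ and $\nu$ are determined before $\sigma$ is drawn. The variable $4\sigma^2-2$ has mean $0$, is uncorrelated with $\sigma$, and satisfies $\E[(4\sigma^2-2)\sigma^2]=1$. So $(4\sigma^2-2)r$ has conditional mean $\|G\omega\|^2$, and it is bounded by $2(X^2+1)$. Azuma's inequality and a union bound over $\Omega$ give accuracy $\poly\cdot T^{-1/4}$. Since $T$ exceeds its threshold, Lemma~\ref{l:real} applies.
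\end{proof}

\begin{lemma}\label{l:real}
Suppose that $\|G\omega\|^2$ is known to within $\varepsilon\le1/(6\kappa^2n_0)$ for every $\omega\in\Omega$. Then one can compute $(\hat A,\hat B)$ such that, after an orthogonal change of the state basis, $\|\hat A-A\|,\|\hat B-B\|\le12\kappa^3n_0\varepsilon$.
\end{lemma}
\begin{proof}
Polarization gives each entry of $G^\top G$ to within $\varepsilon$, and hence a symmetric matrix $M$ with $\|M-G^\top G\|_F\le n_0\varepsilon$. Let $\tilde G\in\reals^{d_x\times n_0}$ minimize $\|\tilde G^\top\tilde G-M\|_F$. Then $\|\tilde G^\top\tilde G-G^\top G\|_F\le2n_0\varepsilon$. By \cite[Lemma 5.4]{tu}, any two such matrices satisfy
\[\min_{O\text{ orthogonal}}\|\tilde G-OG\|_F^2\le\frac{\|\tilde G^\top\tilde G-G^\top G\|_F^2}{2(\sqrt2-1)\,\sigma_{d_x}(G)^2}.\]
Since $\sigma_{d_x}(G)\ge1/\kappa$, in a suitable basis $\|\tilde G-G\|\le3\kappa n_0\varepsilon\le1/(2\kappa)$.

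We finish as in \cite{hks}. Let $\tilde G_+$ and $\tilde G_-$ be the first and the last $k$ blocks of $\tilde G$, which approximate $AG_k$ and $G_k$. Let $\hat B$ be the last block, and let $\hat A=\tilde G_+\tilde G_-^\dagger$. Then $\|\tilde G_-^\dagger\|\le2\kappa$, and $\hat A-A=(\tilde G_+-A\tilde G_-)\tilde G_-^\dagger$ has norm at most $(1+\kappa)\cdot3\kappa n_0\varepsilon\cdot2\kappa$.
\end{proof}

\section{Stabilization via Costs}\label{s:stab}
We now construct a blind stabilizer for an unknown and possibly unstable system. The construction is deterministic and never looks at an observation.

\begin{theorem}[Blind Stabilization]\label{t:stab}
Under Assumptions \ref{a:noise} and \ref{a:sys}, a warm-up of $(k+2)|\Omega|$ rounds produces a $\Gamma$-stabilizer with $\Gamma=\kappa^{\poly(d,k)}$. All states and inputs in the warm-up, including its final state, have norm at most $\Gamma$.
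\end{theorem}
\begin{proof}
Combine Lemmas~\ref{l:warm} and~\ref{l:epoch}, and take the larger of their two bounds. A $\Gamma$-stabilizer remains one when $\Gamma$ is increased.
\end{proof}

In this section let
\[n=(d_x+3)k,\qquad J=n^2(2\kappa)^n,\qquad\varepsilon_0=1/(512J^{11}).\]
For $i\le n$, each of $\|A^i\|$, $\|G_i\|$ and $\sum_{l<i}\|A^l\|$ is at most $J$. If $\|\hat A-A\|,\|\hat B-B\|\le\varepsilon_0$, then $\|\hat A\|,\|\hat B\|\le2\kappa$, and telescoping gives
\begin{equation}\label{e:J}
\|\hat A^i\|\le J,\qquad\|\hat A^i-A^i\|,\ \|\hat G_i-G_i\|\le J\varepsilon_0,\qquad\|\hat G_k^\dagger\|\le2\kappa\le J .
\end{equation}

\subsection{Step 1: A Coarse Model}
Before it has a stabilizer, the learner cannot wait for the state to become small. It uses inputs so large that the state is negligible in comparison.

\begin{lemma}\label{l:warm}
In $(k+2)|\Omega|$ rounds, with all states and inputs at most $\kappa^{\poly(d,k)}$, one can find a model that is $\varepsilon_0$-accurate after an orthogonal change of basis.
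\end{lemma}
\begin{proof}
Let $\gamma=156\kappa^3n_0J^2/\varepsilon_0$. Maintain a bound $b\ge\max(1,\|x\|)$ on the current state, starting from $b=1$. For each $\omega\in\Omega$, play $\gamma b\,\omega$ over $k+1$ rounds, then play $0$ and read the score $r$. The measured state is $\gamma b\,G\omega+h$ with $\|h\|\le2Jb$, and $\|G\omega\|\le2J$. Hence
\[\big|r/(\gamma b)^2-\|G\omega\|^2\big|\le8J^2/\gamma+(4J^2+1)/\gamma^2\le13J^2/\gamma .\]
All states and inputs in this experiment, and the state after it, are at most $5J^2\gamma b$. This becomes the next value of $b$. The final value is $(5J^2\gamma)^{|\Omega|}=\kappa^{\poly(d,k)}$. Lemma~\ref{l:real} gives accuracy $12\kappa^3n_0\cdot13J^2/\gamma=\varepsilon_0$.
\end{proof}

\subsection{Step 2: Halving the State}
When the state is displaced by a large known vector, its squared norm becomes an almost linear measurement of the rest. We take $d_x$ such measurements and then cancel what they reveal.

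\begin{lemma}\label{l:epoch}
From an $\varepsilon_0$-accurate model one can build an $800J^{11}$-stabilizer.
\end{lemma}
\begin{proof}
The stabilizer repeats an epoch of $n$ rounds, numbered $0,\dots,n-1$ and split into blocks $0,\dots,d_x+2$ of $k$ rounds each. Let $\varphi_i=G_i(u_0;\dots;u_{i-1})$ be the effect of the epoch's inputs, so that $\|x_i-A^ix_0-\varphi_i\|\le J$. Let $\hat\varphi_i$ be the same quantity in the model. In a block starting at time $i$, to {\it steer to} a vector $m$ means to play $\hat G_k^\dagger(m-\hat A^k\hat\varphi_i)$. This makes $\hat\varphi_{i+k}=m$. With $\mu=16J^3$, the epoch is as follows.
\begin{enumerate}
\item In block $0$, play zero. Set $s=\sqrt{r_0+2}$, so that $\max(1,\|x_0\|)\le s\le\|x_0\|+2$.
\item In block $l=1,\dots,d_x$, steer to $\mu s\,m_l$, where $m_l=(\hat A^{n-(l+1)k})^\top\mathbf e_l$.
\item In block $d_x+1$, play zero. Form $\chi\in\reals^{d_x}$ with $\chi_l=\big(r_{(l+1)k}-\mu^2s^2\|m_l\|^2\big)/(2\mu s)$.
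\item In block $d_x+2$, steer to $-\chi$.
\end{enumerate}
Each score is first used at least $k$ rounds after the round it belongs to, as the definition requires.

By (\ref{e:J}), $\|m_l\|\le J$, so the inputs of each block in step 2 have norm at most $2J^3\mu s$. As long as all blocks before time $i$ obey this bound,
\begin{equation}\label{e:phi}
\|\varphi_i-\hat\varphi_i\|\le J\varepsilon_0\cdot2nJ^3\mu s\le2J^5\mu\varepsilon_0s=s/\mu .
\end{equation}
At time $i=(l+1)k$ we therefore have $x_i=\mu s\,m_l+h$, where $\|h-A^ix_0\|\le J+s/\mu$ and $\|h\|\le3Js$. Consequently $\chi_l=\ip{m_l}{h}+(\|h\|^2+\nu_i)/(2\mu s)$, and
\[|\chi_l-(A^nx_0)_l|\le J(J+s/\mu)+J^2\varepsilon_0s+5J^2s/\mu\le J^2(1+7s/\mu).\]
Hence $\|\chi-A^nx_0\|\le J^3(1+7s/\mu)$, and in particular $\|\chi\|\le9J^3s\le J\mu s$. Also $\hat A^k\hat\varphi_{n-k}=\mu s\hat A^{2k}m_{d_x}$ has norm at most $J^2\mu s$. So the last block obeys the input bound too, and (\ref{e:phi}) holds for $i=n$. Since $\hat\varphi_n=-\chi$,
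\[\|x_n\|\le J+\|A^nx_0-\chi\|+s/\mu\le2J^3+8J^3s/\mu\le\tfrac12\|x_0\|+3J^3 .\]
Within the epoch, $\|x_i\|+\|u_i\|\le Js+J+2J^5\mu s+2J^3\mu s\le96J^8s$. Iterating over the epochs, for every $i\ge0$,
\[\|x_i\|+\|u_i\|\le96J^8\big(2^{-\lfloor i/n\rfloor}\|x_0\|+6J^3+2\big).\]
The claim follows from $2^{-\lfloor i/n\rfloor}\le2e^{-i/(2n)}$.
\end{proof}

\section{A Matching Lower Bound}
Learning the sensor forces the rate of Theorem~\ref{t:main}, even when nothing else is unknown.

\begin{theorem}\label{t:lower}
Let $1\le m<T$, and consider the known scalar system $A=C=0$, $B=Q=R=1$. There is a class with $|\F|=2^m$ such that every algorithm has expected regret at least $c\sqrt{Tm}/\log T$ on some instance that satisfies our assumptions with $\nu=0$ and $\Xi=0$. Here $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $n=\lfloor(T-1)/m\rfloor\ge T/(4m)$ and $\mu=n^{-1/4}/5$. Split the first $nm$ rounds into $m$ blocks of length $n$. Let $y_t=j$ in block $j$, and $y_t=0$ afterwards. For $\sigma\in\{\pm1\}^m$ let $f_\sigma(j)=\mu\sigma_j$ and $f_\sigma(0)=0$. These maps form $\F$.

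Draw $\sigma$ uniformly, and set $x_1=0$, $v_t=f_\sigma(y_t)$ and $w_t=v_t+\eta_t$. The $\eta_t$ are independent standard Gaussians conditioned on $|\eta_t|\le b=\sqrt{2\log(16T)}$. We rescale at the end to meet Assumption~\ref{a:noise}. Since
\[\E[(u+v+\eta)^2+u^2]=2(u+v/2)^2+v^2/2+\E\eta^2,\]
the expected regret against the controller $u_t^\pi=-o_t^\pi/2$ is at least $2\,\E\sum_{t\le nm}(u_t+v_t/2)^2$.

Fix a block $j$ and the signs of the other blocks. Let $\mathbb P_\pm$ be the law of the interaction when $\sigma_j=\pm1$. Let $Y_\pm=\sum(u_t\pm\mu/2)^2$, where sums run over block $j$. We claim that
\begin{equation}\label{e:two}
\mathbb P_+(Y_+\ge n\mu^2/4)+\mathbb P_-(Y_-\ge n\mu^2/4)\ge1/2 .
\end{equation}
Removing the conditioning on the $\eta_t$ changes each probability by at most $2Te^{-b^2/2}=1/8$. It therefore suffices to prove the bound $3/4$ for Gaussian noise.

Let $E$ be the event $Y_+<n\mu^2/4$. On $E$ we have $Y_-\ge n\mu^2/4$, because $Y_++Y_-\ge n\mu^2/2$. On $E$ we also have $\sum u_t^2\le2Y_++n\mu^2/2<n\mu^2$. Stop the interaction at the end of the block, or just before an input that would take $\sum u_t^2$ above $n\mu^2$. Then $E$ is determined by the stopped transcript. By the chain rule and Lemma~\ref{l:kl}, the two laws of this transcript have relative entropy at most $58n\mu^4<1/8$. Pinsker's inequality gives $\mathbb P_-(E)\ge\mathbb P_+(E)-1/4$, which proves the bound $3/4$.

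By (\ref{e:two}), each block contributes at least $n\mu^2/8=\sqrt n/200$ to the expected regret. The total is at least $\sqrt{Tm}/400$. Dividing all signals by $1+b$ divides the regret by $O(\log T)$. Some fixed choice of $\sigma$ and $\eta$ attains at least the average.
\end{proof}

\begin{lemma}\label{l:kl}
Let $\eta$ be standard Gaussian, $u\in\reals$ and $0\le\mu\le1$. The relative entropy of the law of $(u+\mu+\eta)^2$ with respect to that of $(u-\mu+\eta)^2$ is at most $58u^2\mu^2$.
\end{lemma}
\begin{proof}
If $|u|>1$, data processing gives the bound $2\mu^2\le2u^2\mu^2$. Let $|u|\le1$. Up to a term free of $\lambda$, the log-density of $|\sqrt\lambda+\eta|$ at $z\ge0$ is
\[\ell(\lambda)=-\frac\lambda2+\log\cosh(z\sqrt\lambda)=-\frac\lambda2+\sum_{i\ge1}\log\Big(1+\frac{z^2\lambda}{\pi^2(i-1/2)^2}\Big).\]
So $\ell''(\lambda)\ge-z^4\sum_i\pi^{-4}(i-1/2)^{-4}=-z^4/6$ for all $\lambda\ge0$. Put $\lambda_\pm=(u\pm\mu)^2$. Under $\lambda_+$, the derivative $\ell'(\lambda_+)$ has mean zero and $\E z^4=\lambda_+^2+6\lambda_++3\le43$. Taylor's theorem gives
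\[\E[\ell(\lambda_+)-\ell(\lambda_-)]\le\tfrac{43}{12}(\lambda_+-\lambda_-)^2=\tfrac{43}{12}\cdot16u^2\mu^2\le58u^2\mu^2 .\qedhere\]
\end{proof}

\section{Conclusions}
With a quadratic cost, the minimax regret of nonstochastic control from rich observations is $\sqrt{T\log|\F|}$, up to logarithms and system-dependent factors. This answers the questions of \cite{richlqr} on noise, stability, regret and single trajectories, in a model where the disturbances and the sensor are adversarial and the state need not be decodable. We do not know whether the rate can be attained with a regression oracle, whether the exponential factor for unstable systems can be made additive, or whether the result extends to adversarial convex costs.

\end{document}
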